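# Near-Oracle Distributed Compressed Sensing of Arbitrary Ensembles, Except at O(log N) Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed compressed sensing (DCS), each of $J$ sensors takes $M$ random projections of its own length-$N$ signal, and one decoder reconstructs the ensemble. Duarte et al. matched an oracle as $J\to\infty$ for exactly sparse Gaussian signals, and asked about compressible signals. We treat every fixed ensemble, with no sparsity or distributional assumption. Let the measurement matrices be independent and Gaussian, with $C_\varepsilon\log J\le M\le N/2$. We give a polynomial-time decoder that flags $O_\varepsilon(\log N)$ sensors. With high probability, its total squared error on the others is at most $1+\varepsilon$ times that of an oracle Wiener filter. This oracle uses $(1-\varepsilon)M$ measurements per sensor and is told the ensemble's energy in each coefficient of a known orthonormal basis. Gaussian noise adds $\varepsilon$ times the total noise variance to the bound. For ensembles with independent Gaussian coefficients and $J\ge C_\varepsilon\log N$, no sensor need be flagged. For general ensembles with large $J$ and $N/M$, order $\log(N/M)$ exceptions are unavoidable.

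## I. Introduction

A transform coder spends its resources on the coefficients that carry energy. A compressive sensor cannot do so, because it measures before knowing which coefficients those are. This paper asks what that ignorance costs a network of sensors.

### A. Compressed sensing (CS)

For one signal the cost is a logarithm. About $K\log(N/K)$ random projections give an error comparable to that of the best $K$-term approximation [2–4], and that many are necessary [5]. A decoder that is told the $K$ important coefficients needs only $O(K)$.

### B. Distributed compressed sensing (DCS)

Duarte, Sarvotham, Baron, Wakin and Baraniuk [1] showed that joint decoding can remove the logarithm. In their model JSM-2, the signals share a support of size $K$ and have i.i.d. Gaussian coefficients on it. As $J\to\infty$, $K$ measurements per sensor suffice, just as for an oracle. They close by noting that natural signals are only compressible, and they propose describing an ensemble through a composite of its coefficient magnitudes.

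We show that the oracle can be nearly matched for every fixed ensemble, in the sense stated in the abstract. A composite signal determines the benchmark. The logarithm is then paid once by the network, as $O_\varepsilon(\log N)$ exceptional sensors. This number does not grow with $J$ or with the dynamic range of the signals.

Section II reviews earlier work. Section III defines the model and the oracle. Section IV presents the decoder and its guarantees, and Section V concludes. Proofs are in the Appendix.

## II. Compressed Sensing of Ensembles

Greedy and convex joint decoders have been analyzed under conditions on the matrices or the coefficients [6–9]. With independent matrices, Ramesh, Murthy and Tyagi [10] find the order of the number of sensors needed to recover an exact common support. Their bounds depend on the ratio between the largest and smallest nonzero coefficients or variances.

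Model-based CS [11] recovers jointly compressible ensembles up to a constant factor from $O(JK+K\log(N/K))$ measurements. However, each measurement there mixes all the signals. Restricted isometry bounds for the block-diagonal matrices of DCS carry logarithmic factors [12].

The closest work to ours uses variance information. Yu and Sapiro [13] show that the Wiener filter needs no logarithm when the covariance is known. Sparse Bayesian learning [14] estimates the variances, and has support guarantees for exactly sparse Gaussian sources [15]. Dey and Donoho [16] approach the oracle threshold for row-sparse signals in an asymptotic regime. We know of no earlier result that matches the oracle's error to a factor $1+\varepsilon$ for arbitrary ensembles.

## III. Joint Compressibility Model

### A. Signals and measurements

We work in a known orthonormal basis. By rotation invariance, we may take it to be the standard basis. Fix unknown signals $x_1,\dots,x_J\in\mathbb R^N$ and unknown noise levels $\nu_j\ge0$. Sensor $j$ reports
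$$y_j=\Phi_jx_j+\nu_j\phi_{j,0}\in\mathbb R^M .$$
The columns $\phi_{j,1},\dots,\phi_{j,N}$ of $\Phi_j$ and the noise vectors $\phi_{j,0}$ are independent standard Gaussian vectors. The decoder knows each $\Phi_j$. The ensemble may not depend on the matrices or the noise.

Define the *energy profile*
$$\Lambda_n=\sum_j x_j(n)^2\quad(1\le n\le N),\qquad \Lambda_0=\sum_j\nu_j^2 .$$
The composite proposed in [1] is $\sum_j|x_j(n)|$. It dominates $\Lambda_n^{1/2}$, so an $\ell_p$ bound on that composite also holds for ours.

### B. The oracle

Put $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_N)$. The oracle knows the profile, has $k$ measurements per sensor, and outputs
$$\Lambda\Phi_j^T(\Phi_j\Lambda\Phi_j^T+\Lambda_0I)^\dagger y_j .$$
Let $\mathrm{OPT}(k)$ be its expected squared error, summed over all sensors.

Flipping column signs preserves the law of $\Phi_j$. Hence the expected error of any weighted least-squares rule is linear in the numbers $x_j(n)^2$ and $\nu_j^2$. Its total error therefore equals its error on one Gaussian vector with covariance $\Lambda$, observed in noise of variance $\Lambda_0$.

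It follows that $\mathrm{OPT}(k)$ is the minimum mean squared error of that Gaussian problem. In particular, it is nonincreasing in $k$, and no common choice of weights does better.

For example, let $\sigma_K$ be the sum of all but the $K$ largest of $\Lambda_1,\dots,\Lambda_N$. Least squares on the best common support gives
$$\mathrm{OPT}(k)\le\sigma_K+\frac{K}{k-K-1}(\sigma_K+\Lambda_0),\qquad k\ge K+2. \tag{1}$$

We also use an explicit benchmark. Define
$$D(t)=\frac{\Lambda_0}{t}+\sum_{n=1}^N\frac{\Lambda_n}{\Lambda_n+t},\qquad \theta(k)=\inf\{t>0:D(t)\le k\}.$$

## IV. Reconstruction Algorithm

### A. Recovery via capped pursuit and shrinkage

The inputs are an accuracy $\varepsilon\in(0,\frac12]$ and a failure probability $\beta\in(0,\frac12]$. Set
$$\gamma=\varepsilon/30,\quad q=\lceil16/\gamma\rceil,\quad s=\lfloor\gamma M\rfloor,\quad m=M-2s .$$
Let $\ell$ be a sufficiently large multiple, depending on $\varepsilon$, of $\lceil\log(N/\beta)\rceil$. If $J\le3\ell$, flag every sensor and stop.

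Split each sensor's measurements into blocks of $m$, $s$ and $s$ rows, marked by superscripts $(1),(2),(3)$. Let $\mathcal A$ be the set of $a\in\{0,\frac1q,\dots,1\}^N$ with $\|a\|_1\le(1-\gamma)m$. For $a\in\mathcal A$, let $z_j(a)$ minimize
$$\|y_j^{(1)}-\Phi_j^{(1)}z\|^2+(m-\|a\|_1)\sum_{a_n>0}\Big(\frac1{a_n}-1\Big)z(n)^2$$
over all $z$ that vanish where $a_n=0$. The minimizer is almost surely unique.

1) **Pursue.** Start from $T=\emptyset$ and repeat the following $\lfloor(1-\gamma)m\rfloor$ times. Let $r_j$ be the residual of $y_j^{(1)}$ after projection onto the columns indexed by $T$. Let $w_j$ be $\|r_j\|^2$, capped at the $\ell$-th largest of these values, and put $W=\sum_jw_j$. Add to $T$ an index $n\notin T$ maximizing
$$Q(n)=\sum_{j:\,w_j>0}\frac{w_j}{W}\,\frac{\langle\phi^{(1)}_{j,n},r_j\rangle^2}{\|r_j\|^2}.$$
If $W=0$, add any new index. At the end, put $\bar x_j=z_j(1_T)$, the least-squares fit on $T$.

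2) **Flag.** Compute $r_j'=y_j^{(2)}-\Phi_j^{(2)}\bar x_j$ and $\tau_j=\|r_j'\|/s$. Let $B$ consist of the $3\ell$ sensors with the largest $\tau_j$, and let $G$ consist of the others.

3) **Estimate the profile.** Put
$$\tilde x_j=\bar x_j+\tfrac1s\Phi_j^{(2)T}r_j',\qquad \hat\Lambda_n=\Big(\sum_{j\in G}\big(\tilde x_j(n)^2-\tau_j^2\big)\Big)_+ .$$
For $t>0$, define
$$a_n(t)=\frac1q\Big\lfloor\frac{(q+1)\hat\Lambda_n}{\hat\Lambda_n+t}\Big\rfloor .$$
List the vectors $a(t)$ that belong to $\mathcal A$.

4) **Shrink and validate.** Among $\bar x_j$ and the listed estimates $z_j(a)$, let $\hat x_j$ minimize $\|y_j^{(3)}-\Phi_j^{(3)}\hat x_j\|$.

Since $a(t)$ is monotone in $t$, the list has at most $qm+1$ members. The decoder uses a number of arithmetic operations polynomial in $N$, $J$ and $1/\varepsilon$.

Step 1 is a weighted form of the simultaneous pursuit in [1,7]. Its cap ensures that no sensor holds more than $1/\ell$ of the vote. Step 3 uses a debiased estimate, as in [19], and Step 4 uses cross-validation, as in [18].

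### B. Recovery guarantees

Below, $C_\varepsilon$ is bounded by a fixed power of $1/\varepsilon$.

**Theorem 1.** *Let $C_\varepsilon\log(J/\beta)\le M\le N/2$. For every fixed ensemble, the decoder flags a set $B$ of at most $C_\varepsilon\log(N/\beta)$ sensors. With probability at least $1-\beta$,*
$$\sum_{j\notin B}\|x_j-\hat x_j\|^2\le(1+\varepsilon)\,\mathrm{OPT}\big(\lfloor(1-\varepsilon)M\rfloor\big)+\varepsilon\Lambda_0 .$$
*On the same event, the left side is at most $(1+\varepsilon)M\,\theta((1-\varepsilon)M)$.*

The decoder is not told a sparsity level, a decay law or the noise levels. Two consequences show the scope of the bound.

**Corollary 1.** *Assume the hypotheses of Theorem 1 and no noise. Put $k=\lfloor(1-\varepsilon)M\rfloor$. With probability at least $1-\beta$, the following hold.*

1) *For every $K\le k-2$, the total error outside $B$ is at most $(1+\varepsilon)\frac{k-1}{k-K-1}\sigma_K$. If the signals share a support of size at most $k$, every unflagged signal is recovered exactly.*

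2) *Suppose the $n$-th largest value of $(\Lambda_i/J)^{1/2}$ is at most $n^{-1/p}$ for every $n$, where $0<p<2$. Then*
$$\frac1J\sum_{j\notin B}\|x_j-\hat x_j\|^2\le\frac{1+\varepsilon}{(1-\varepsilon)^{2/p}}\Big(\frac{\pi p/2}{\sin(\pi p/2)}\Big)^{2/p}M^{1-2/p}.$$

The second bound has no factor $\log(N/M)$. For $p=1$ it is about $\pi^2/(4M)$. On the extremal profile with $N\gg M$, sensors that knew the best $M$ coefficients in advance and measured them directly would have error about $1/M$.

For Gaussian ensembles, the exceptions disappear.

**Theorem 2.** *Let the coefficients $x_j(n)\sim\mathcal N(0,\lambda_n)$ be independent, with arbitrary unknown $\lambda_n\ge0$, and let $\nu_j=\nu$. Define $\mathrm{OPT}$ using $\Lambda_n=J\lambda_n$ and $\Lambda_0=J\nu^2$. Suppose that $J\ge C_\varepsilon\log(N/\beta)$ and $C_\varepsilon\log(J/\beta)\le M\le N/2$. Then a polynomial-time decoder achieves, with probability at least $1-\beta$,*
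$$\sum_{j=1}^J\|x_j-\hat x_j\|^2\le(1+\varepsilon)\,\mathrm{OPT}\big(\lfloor(1-\varepsilon)M\rfloor\big)+\varepsilon J\nu^2 .$$

In this model, no decoder with $k$ Gaussian measurements per sensor has expected error below $\mathrm{OPT}(k)$, even if it knows the variances.

### C. A converse

**Theorem 3.** *Let $128\le M\le N/2$ and $H\ge1$. Suppose that, for every noiseless ensemble of $J$ signals, a decoder has the following property with probability at least $1/2$: outside some set of at most $L$ sensors, its total squared error is at most $H\cdot\mathrm{OPT}(\lfloor M/2\rfloor)$. Then, for an absolute constant $c>0$,*
$$4L+4\ge\min\Big\{J,\ \frac{c\log(N/M)}{\log(2H)}\Big\}.$$

This holds regardless of running time. For fixed $\varepsilon$ and $\beta$, and $M\le N^{0.99}$, the number of exceptions in Theorem 1 is therefore of optimal order.

## V. Conclusions

Under the hypotheses of Theorem 1, joint decoding nearly eliminates the cost of not knowing where an ensemble's energy lies. What remains is a logarithmic number of sensors, which the decoder identifies.

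**The measurement slack:** We compare with an oracle that has $(1-\varepsilon)M$ measurements. This changes little for power-law profiles, but it matters near a sharp sparsity threshold. In particular, our results do not settle the $K+1$ conjecture for DCS-SOMP in [1].

**Constants and matrices:** The constants are large and have not been optimized. Our proofs use Gaussian matrices essentially, and other measurement ensembles remain to be treated.

## Appendix: Proofs

### A. Conventions

We treat noise as an extra coefficient $x_j(0)=\nu_j$ with column $\phi_{j,0}$. All estimates vanish at index $0$, and $a_0=0$. In Appendices B–D, norms include this coordinate. Thus $\|x_j-z\|^2$ there means the reconstruction error plus $\nu_j^2$.

Fix $\theta>0$ with $D(\theta)\le(1-4\gamma)m$. The decoder commutes with rescaling, so in Appendices B–D we take $\theta=1$.

The constants $c,C$ are absolute, while $c_\gamma,C_\gamma$ depend only on $\gamma$. An event is *likely* if it fails with probability at most $\beta/40$. Each theorem uses fewer than 40 such events.

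We use Gaussian concentration, Bernstein's inequality for weighted chi-square sums, and the Gordon–Chevet bound
$$\mathbb E\|\Phi\operatorname{diag}(x)\|\le\|x\|+\sqrt m\|x\|_\infty$$
for an $m$-row standard Gaussian matrix [23].

**Counting principle.** Suppose that, for each $a\in\mathcal A$, the sensors are independently *bad for $a$*, each with probability at most $Ce^{-c_\gamma m}$. Since $|\mathcal A|\le(N+1)^{qm}$, the probability that some $a$ has at least $\ell_0$ bad sensors is at most
$$(N+1)^{qm}\,(CJe^{-c_\gamma m})^{\ell_0}.$$
Our assumption on $M$ gives $CJ\le e^{c_\gamma m/2}$. So, for $\ell_0=\lceil C_\gamma\log(N/\beta)\rceil$, it is likely that every $a$ has fewer than $\ell_0$ bad sensors. We take $\ell/\ell_0$ sufficiently large in terms of $\gamma$.

### B. Weighted least squares

Define
$$R(a,x)=\frac{\sum_{n\ge0}(1-a_n)^2x(n)^2}{1-\|a\|^2/m}.$$
This is the familiar ridge risk formula [20] in a different parametrization. We need a version with exponentially small failure probability.

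**Lemma 1.** *For fixed $a\in\mathcal A$ and $j$, we have $\|x_j-z_j(a)\|^2\le(1+\gamma)R(a,x_j)$, except with probability $Ce^{-c_\gamma m}$.*

We use the convex Gaussian min-max theorem [21] in the following form. Let $\Phi,g,h$ be independent and standard Gaussian, let $\mathcal D$ be compact, and let $P$ be continuous. For $\kappa>0$, put
$$F(d)=\kappa\|\Phi d\|^2+P(d),\qquad f(d)=\kappa(\|g\|\|d\|-h^Td)_+^2+P(d).$$
Then $\mathbb P(\min_{\mathcal D}F<t)\le2\,\mathbb P(\min_{\mathcal D}f\le t)$. If $\mathcal D$ and $P$ are convex, then also $\mathbb P(\min_{\mathcal D}F>t)\le2\,\mathbb P(\min_{\mathcal D}f\ge t)$. This form follows by writing $\|\Phi d\|^2=\max_u(2u^T\Phi d-\|u\|^2)$ and exhausting the range of $u$ by balls.

*Proof.* Write $x_n=x_j(n)$. If $R(a,x)=0$, then $x$ has objective value zero and is the minimizer. Otherwise, rescale so that $R(a,x)=1$. Put
$$A=\|a\|_1,\quad \omega=\|a\|^2/m\le1-\gamma,\quad \rho^2=1+\gamma,\quad V=\sum_n(1-a_n)x_n^2 .$$
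Take $\kappa=1/(m-A)$ and $P(d)=\sum_{a_n>0}(1/a_n-1)(x_n-d_n)^2$. The error $d=x-z_j(a)$ minimizes $F$ on the affine space where $d_n=x_n$ whenever $a_n=0$. All points below lie in this space.

Except with probability $Ce^{-c\delta^2m}$, each of the following is at most $\delta$ in absolute value:
$$\frac{\|g\|}{\sqrt m}-1,\qquad \frac1m\sum_n a_n^i(h_n^2-1)\ \ (i=1,2),\qquad \frac1{\sqrt m}\sum_n a_n^i(1-a_n)x_nh_n\ \ (i=0,1).$$
For $u\in\{1,\rho\}$, define $d^u_n=(1-a_n)x_n+ua_nh_n/\sqrt m$. Then
$$\|d^u\|^2=1-\omega+u^2\omega+O(\delta).$$

*Inside the ball.* We have $\|d^1\|^2=1+O(\delta)$ and $h^Td^1=A/\sqrt m+O(\delta\sqrt m)$. Also,
$$P(d^1)=\sum_n a_n(1-a_n)x_n^2+A/m-\omega+O(\delta).$$
Since $1-\omega=\sum_n(1-a_n)^2x_n^2$, it follows that $f(d^1)=V+O(\delta/\gamma)$.

*On the sphere $\|d\|=\rho$.* Apply $t_+^2\ge2ut-u^2$ with $u=(m-A)\rho/\sqrt m$, and complete the square:
$$\begin{aligned}f(d)&\ge\|d\|^2-\frac{2\rho}{\sqrt m}h^Td+P(d)+\frac{A\rho^2}{m}-O(\delta)\\&\ge V+\sum_{a_n>0}\frac{(d_n-d^\rho_n)^2}{a_n}-O(\delta)\\&\ge V+(\rho-\|d^\rho\|)^2-O(\delta).\end{aligned}$$
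Here $\rho^2-\|d^\rho\|^2\ge\gamma^2-O(\delta)$.

Choose $\delta=c\gamma^5$. Then $d^1$ lies in the ball of radius $\rho$, with $f(d^1)\le V+\gamma^4/100$, while $f\ge V+\gamma^4/20$ on the sphere. By the two comparisons, the minimum of $F$ on the ball is below its minimum on the sphere, except with probability $Ce^{-c_\gamma m}$. By convexity, the global minimizer then lies in the ball. ∎

### C. The pursuit

In this section $\Phi_j$ denotes the first block. Write $x_{T^c}$ for $x$ with its entries on $T$ set to zero.

**Lemma 2.** *For fixed $x$, with probability at least $1-3e^{-m/2}$, every $T$ with $|T|\le m$ satisfies $\|\Phi_j x_{T^c}\|\le9\sqrt m\,\|x_{T^c}\|$.*

*Proof.* Let $U$ index the $2m$ largest entries of $x$ in magnitude, and put $x'=x_{U^c}$. For every such $T$,
$$\|x_{T^c}\|^2\ge\|x'\|^2+m\|x'\|_\infty^2 .$$
With the stated probability,
$$\|\Phi_{j,U}\|\le4\sqrt m,\quad \|\Phi_jx'\|\le2\sqrt m\|x'\|,\quad \|\Phi_j\operatorname{diag}(x')\|\le\|x'\|+2\sqrt m\|x'\|_\infty .$$
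Now write $x_{T^c}=x_{U\setminus T}+x'-\operatorname{diag}(x')1_T$ and use $\|1_T\|\le\sqrt m$. The three terms contribute at most $4$, $2$ and $3$ times $\sqrt m\|x_{T^c}\|$. ∎

**Lemma 3.** *It is likely that $\sum_j\|x_j-\bar x_j\|^2\le C_1m$ after omitting at most $2\ell$ sensors. Here $C_1=C\gamma^{-5}$.*

*Proof.* Let $\Omega=\{n\ge1:\Lambda_n>1/\gamma\}$ and $t_j=\|x_{j,\Omega^c}\|^2$. From $D(1)\le(1-4\gamma)m$ we get
$$|\Omega|\le(1-3\gamma)m,\qquad \sum_jt_j\le2m/\gamma .$$
Put $W_0=C_0\gamma^{-3}m^2$, with $C_0$ a large absolute constant. For a set $T$, write $e_j=\|x_{j,T^c}\|^2$ and $p_j=w_j/W$. The cap gives $p_j\le1/\ell$ whenever $W>0$. Sensors with $e_j=0$ have zero weight and can be ignored.

*(i) While $W>W_0$, some score is large.* Fix $T$ with $|T|\le(1-\gamma)m$. Fix a set $S\subset\{1,\dots,N\}\setminus T$ of size $m$ containing $\Omega\setminus T$. This is possible because $N\ge2m$.

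For sensor $j$, put $v=x_{j,T^c}/\sqrt{e_j}$ and $\zeta(n)=\langle\phi_{j,n},r_j\rangle/\|r_j\|$. By rotation invariance, on $T^c$ we have
$$\zeta=h+(\sqrt\xi-v^Th)v,\qquad \xi=\|r_j\|^2/e_j\sim\chi^2_{m-|T|},$$
with $h$ standard Gaussian. Let $\delta=\gamma/200$. Call $j$ good for $T$ if
$$\gamma m/2\le\xi\le2m,\quad \|h_S\|^2\ge(1-\delta)m,\quad |v^Th|\le\delta\sqrt m,\quad |v_S^Th_S|\le\delta\sqrt m .$$
By the counting principle, we may assume that every $T$ has fewer than $\ell_0$ bad sensors. Expanding the square, a good sensor satisfies
$$\|\zeta_S\|^2\ge m\big(1-5\delta+\gamma\|v_S\|^2/4\big).$$

Suppose that $W>W_0$. The bad sensors have total weight $\sum p_j\le\ell_0/\ell\le\delta$. Good sensors with $e_j<2t_j$ have $w_j\le4mt_j$, so their total weight is at most $8m^2/(\gamma W_0)\le\delta$. Every other sensor has $\|v_S\|^2\ge1/2$. Averaging over $S$ gives
$$\max_{n\notin T}Q(n)\ge(1-2\delta)(1-5\delta+\gamma/8)\ge1+\gamma/16. \tag{2}$$

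*(ii) Few large scores occur outside $\Omega$.* In the exactly sparse case, the columns outside $\Omega$ are independent of the data [17]. Here they are not, so we expose the columns along a whole selection path.

Fix a deterministic sequence of $\lfloor(1-\gamma)m\rfloor$ distinct indices. At a given step, let $T$ contain the earlier indices and let $n$ be the next one. Call the step *spurious* if
$$n\notin\Omega,\qquad W>W_0,\qquad \|r_j\|^2\le81me_j\ \text{ for all }j,\qquad Q(n)\ge1+\gamma/16 .$$

Condition on all $y_j^{(1)}$ and on all columns indexed by $T$. This determines the first three conditions, the weights, and the outcomes of earlier steps. It also determines $\tilde y_j=\Phi_jx_{j,T^c}$. The next columns are conditionally independent, with
$$\phi_{j,n}\sim\mathcal N\big(x_j(n)\tilde y_j/e_j,\ (1-x_j(n)^2/e_j)I\big).$$
Hence $\langle\phi_{j,n},r_j\rangle/\|r_j\|$ is Gaussian, with variance at most $1$ and mean $\mu_j=x_j(n)\|r_j\|/e_j$. Under the first three conditions,
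$$\sum_jp_j\mu_j^2\le\frac1W\sum_j\frac{\|r_j\|^4}{e_j^2}x_j(n)^2\le\frac{81^2m^2\Lambda_n}{W_0}\le(\gamma/80)^2 .$$

Since $\sqrt{1+\gamma/16}\ge1+\gamma/40$, a spurious step forces $(\sum_jp_jg_j^2)^{1/2}\ge1+\gamma/80$ for independent standard Gaussians $g_j$. This function of $g$ has mean at most $1$ and is $\ell^{-1/2}$-Lipschitz. So the step is spurious with conditional probability at most $e^{-c\gamma^2\ell}$.

By successive conditioning, the sequence has at least $\gamma m$ spurious steps with probability at most $2^me^{-c\gamma^3\ell m}$. There are at most $N^m$ sequences. We may therefore assume that none has $\gamma m$ spurious steps.

*(iii) Conclusion.* By Lemma 2, we may assume that $\|r_j\|^2\le81me_j$ for all $j$ and $T$. The quantity $W$ is nonincreasing during the pursuit. If its final value exceeded $W_0$, then (2) would make every selection outside $\Omega$ spurious. There are at least $\lfloor(1-\gamma)m\rfloor-|\Omega|\ge\gamma m$ such selections, contradicting (ii).

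Thus the final residuals, other than the $\ell$ largest, satisfy $\sum\|r_j\|^2\le W_0$. Omit also the sensors that are bad for the final $T$, and those that violate Lemma 1 for $a=1_T$. By the counting principle, these number fewer than $2\ell_0\le\ell$. Each remaining sensor satisfies
$$\|x_j-\bar x_j\|^2\le\frac{2e_j}{\gamma}\le\frac{4\|r_j\|^2}{\gamma^2m}.$$
Summing proves the bound, and the failure probabilities used can be made to total at most $\beta/40$. ∎

### D. The estimated profile

**Lemma 4.** *Outside an event of probability at most $\beta/10$, we have $\max_{j\in G}\|x_j-\bar x_j\|^2\le4C_1m/\ell$, and the vector $a=a(1)$ lies in $\mathcal A$ and satisfies*
$$\sum_{j\in G}R(a,x_j)\le m-\sum_{j\in B}\nu_j^2. \tag{3}$$

*Proof.* Condition on the first block, and assume the conclusion of Lemma 3. Put $u_j=x_j-\bar x_j$. If $u_j\neq0$, write $v_j=u_j/\|u_j\|$ and $r_j'=\|u_j\|g_j$. Decomposing the second block along $v_j$ gives, on coordinates $n\ge1$,
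$$\tilde x_j=x_j+\tau_jh_j+b_j,\qquad b_j=\Big(\frac{\|g_j\|^2}{s}-1-\frac{\|g_j\|\,v_j^Th_j}{s}\Big)u_j .$$
Here the $g_j$ and $h_j$ are independent standard Gaussian vectors. If $u_j=0$, the same identity holds with $\tau_j=0$ and $b_j=0$.

For any small $\delta$ depending only on $\gamma$, it is likely that every $j$ satisfies
$$\tfrac12\|u_j\|^2\le s\tau_j^2\le2\|u_j\|^2,\qquad \|b_j\|\le3\delta\|u_j\| .$$
The values $s\tau_j^2$ other than the $2\ell$ largest then sum to at most $2C_1m$. Step 2 removes $\ell$ more. With $C_2=4C_1/\gamma$, we obtain
$$\sum_G\|u_j\|^2\le4C_1m,\quad \max_G\|u_j\|^2\le\frac{4C_1m}{\ell},\quad \sum_G\tau_j^2\le C_2,\quad \max_G\tau_j^2\le\frac{C_2}{\ell}.$$

*Accuracy.* Put $\eta=1/(8q^2)$ and $\Lambda_n^G=\sum_Gx_j(n)^2$. Define
$$Y_n=\sum_G\big[(x_j(n)+\tau_jh_j(n))^2-\tau_j^2\big].$$
The $h_j$ are independent of $G$ and of the $\tau_j$. So $Y_n-\Lambda_n^G$ is the sum of a centered Gaussian of variance at most $4C_2\Lambda^G_n/\ell$ and the term $\sum_G\tau_j^2(h_j(n)^2-1)$. By Bernstein's inequality and the choice of $\ell$, it is likely that
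$$|Y_n-\Lambda_n^G|\le\tfrac\eta2(1+\Lambda_n^G)\qquad\text{for all }n\ge1 .$$

To restore $b_j$, use $\big|\|v+b\|^2-\|v\|^2\big|\le\eta'\|v\|^2+(1+1/\eta')\|b\|^2$ with $\eta'=\eta/(4+2C_2)$. This gives
$$|\hat\Lambda_n-\Lambda_n^G|\le\eta(1+\Lambda_n^G)+C_\gamma\sum_Gb_j(n)^2 .$$
Choose $\delta$ so that the last terms sum over $n$ to at most $\eta^2m$. Call $n$ *accurate* if $|\hat\Lambda_n-\Lambda_n^G|\le2\eta(1+\Lambda_n^G)$. Then
$$\sum_{n\text{ inaccurate}}(1+\Lambda_n^G)\le\eta m. \tag{4}$$

*Rounding.* For an accurate $n$, write $a_n^*=\Lambda_n^G/(1+\Lambda_n^G)$ and $f_n=\hat\Lambda_n/(1+\hat\Lambda_n)$. Then
$$|f_n-a_n^*|\le\frac1{2q^2},\qquad |a_n-f_n|\le\frac1q,\qquad a_n\le\Big(1+\frac1q\Big)f_n .$$
We have the identity
$$(1-a_n)^2\Lambda_n^G+a_n^2=a_n^*+\frac{(a_n-a_n^*)^2}{1-a_n^*}.$$
The last term is at most $16a_n^*/q$ in each of three cases:

- If $a_n=0$, then $a_n^*\le2/q$.
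- If $a_n=1$, then $1-a_n^*\le2/q$.
- Otherwise, $a_n^*(1-a_n^*)\ge1/(4q)$ and $|a_n-a_n^*|\le2/q$.

Moreover, $a_n>0$ implies $a_n^*\ge1/(2q)$. Hence $a_n\le(1+3/q)a_n^*$ for every accurate $n$.

For an inaccurate $n$, both $a_n$ and $(1-a_n)^2\Lambda_n^G+a_n^2$ are at most $1+\Lambda_n^G$. Now use (4), $q\ge16/\gamma$, and $\Lambda_0+\sum a_n^*\le D(1)\le(1-4\gamma)m$. These give $\|a\|_1\le(1-\gamma)m$ and
$$\Lambda_0+\sum_{n\ge1}(1-a_n)^2\Lambda_n^G\le m-\|a\|^2 .$$
Subtract $\sum_B\nu_j^2$ and divide by $1-\|a\|^2/m\le1$ to obtain (3). ∎

### E. The oracle's error

Approximations of this kind are known for random projections [22]. We give a lower bound that needs no condition on the profile.

**Lemma 5.** *Let $t>0$ and $k=D(t)$. If $k_0$ is an integer with $1\le k_0<k-2\sqrt k$, then*
$$\mathrm{OPT}(k_0)+\Lambda_0\ge k_0\,t\,\exp\Big(-\frac{C\log k}{k-2\sqrt k-k_0}\Big).$$

*Proof.* Let $c_l$ be the coefficient of $z^l$ in $e^{\Lambda_0z}\prod_{n\ge1}(1+\Lambda_nz)$. Let $X$ be a sum of independent variables: one Poisson with mean $\Lambda_0/t$, and one Bernoulli with mean $\Lambda_n/(\Lambda_n+t)$ for each $n\ge1$. Then $\mathbb P(X=l)$ is proportional to $c_lt^{-l}$.

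The mean of $X$ is $k$, and its variance is at most $k$. By Chebyshev's inequality, some integer $i$ with $|i-k|\le2\sqrt k$ has $\mathbb P(X=i)\ge1/(7k)$. Hence
$$c_i/c_{k_0}\ge t^{\,i-k_0}/(7k).$$

Let $\Delta_l=\det(\Lambda_0I+\Phi\Lambda\Phi^T)$, where $\Phi$ has $l\le i$ rows. By Cauchy–Binet, $\Delta_l$ is a nonnegative combination of squared Gaussian minors of order at most $l$, and $\mathbb E\Delta_l=l!\,c_l$.

A squared minor of order $d$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_d$. Also, $\mathbb E\log\chi^2_u\ge\log u-2/u$. Apply concavity of the logarithm, weighting the terms of $\Delta_l$ by their means. Together with Jensen's inequality, this yields
$$\log(l!\,c_l)-2(1+\log l)\le\mathbb E\log\Delta_l\le\log(l!\,c_l).$$

The ratio $\Delta_{l+1}/\Delta_l$ is the conditional variance of the next measurement in the Gaussian problem of Section III-B. Its mean is $\Lambda_0+\mathrm{OPT}(l)$. By Jensen's inequality and monotonicity,
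$$(i-k_0)\log\big(\Lambda_0+\mathrm{OPT}(k_0)\big)\ge\mathbb E\log\frac{\Delta_i}{\Delta_{k_0}}\ge(i-k_0)\log(k_0t)-C\log k .$$
Dividing by $i-k_0$ proves the lemma. ∎

### F. Proofs of the main results

From here on, error norms exclude coordinate $0$, and we no longer normalize $\theta$.

*Proof of Theorem 1.* The third block is independent of the at most $qm+2$ candidates for each sensor. By chi-square concentration, it is likely that, for every $j$, Step 4 minimizes $\|x_j-z\|^2+\nu_j^2$ over these candidates to within a factor $1+\gamma$.

Take $a$ from Lemma 4. By the counting principle, fewer than $\ell_0$ sensors violate Lemma 1 for this $a$. For those sensors use the candidate $\bar x_j$, and for the others use $z_j(a)$. Then
$$\begin{aligned}\sum_G\big(\|x_j-\hat x_j\|^2+\nu_j^2\big)&\le(1+\gamma)\Big[(1+\gamma)\sum_GR(a,x_j)+\frac{4C_1\ell_0}{\ell}m\theta\Big]\\&\le\sum_GR(a,x_j)+5\gamma m\theta .\end{aligned}$$
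By (3),
$$\sum_G\|x_j-\hat x_j\|^2\le(1+5\gamma)m\theta-\Lambda_0. \tag{5}$$

Put $k=(1-4\gamma)m\ge(1-6\gamma)M$. If $\theta(k)=0$, then $\Lambda_0=0$. Letting $\theta\downarrow0$ in (5) shows that the error is zero with probability at least $1-\beta$.

Otherwise take $\theta=\theta(k)$, so that $D(\theta)=k$. Since $\theta(k)\le\theta((1-\varepsilon)M)$, the explicit bound follows from (5). Lemma 5 with $k_0=\lceil(1-8\gamma)M\rceil$ gives, for $M\ge C_\varepsilon$,
$$\mathrm{OPT}(\lfloor(1-\varepsilon)M\rfloor)+\Lambda_0\ge(1-\gamma)(1-8\gamma)M\theta. \tag{6}$$
Finally, $(1+6\gamma)/((1-\gamma)(1-8\gamma))\le1+\varepsilon$. Combining this with (5) and (6) proves the theorem. ∎

*Proof of Corollary 1.* Part 1 follows from (1), and from the fact that $\mathrm{OPT}(k)=0$ when the common support has size at most $k$. For part 2,
$$D(Jt)\le\int_0^\infty\frac{du}{1+tu^{2/p}}=t^{-p/2}\,\frac{\pi p/2}{\sin(\pi p/2)} .$$
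Substitute the resulting bound on $\theta$ into the explicit bound of Theorem 1. ∎

*Proof of Theorem 2.* Split the sensors into two halves. Run Steps 1–3 on each half, and use its list in Step 4 for the other half.

A union bound on chi-square sums shows that the following is likely when $J\ge C_\gamma\ell$. For every $n\ge0$, each half has energy within a factor $1\pm\gamma$ of $\Lambda_n/2$, even after any $3\ell$ of its sensors are removed. Here $\Lambda_n$ is the population profile in the statement. Condition on signals with this property.

Let $\theta>0$ satisfy $D(\theta)\le(1-4\gamma)m$ for the population profile. Lemma 4 applies to each half with $(1+\gamma)\theta/2$ in place of $\theta$. Since $R$ is linear in the energies, the resulting $a$ satisfies
$$\sum_{j\text{ in the other half}}R(a,x_j)\le\frac{(1+\gamma)^2}{1-\gamma}\cdot\frac{m\theta}{2}.$$
This $a$ is independent of the other half's matrices and noise. It is therefore likely that Lemma 1 holds for all of those sensors. After validation,
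$$\sum_j\big(\|x_j-\hat x_j\|^2+\nu^2\big)\le\frac{(1+\gamma)^4}{1-\gamma}m\theta\le(1+6\gamma)m\theta .$$
Conclude with (6), or let $\theta\downarrow0$, as above. ∎

*Proof of Theorem 3.* We adapt the channel-capacity argument of Price and Woodruff [5]. Put $J_0=4L+4$. We may assume that $J_0\le J$.

Let $K=\lfloor M/8\rfloor$, and take $K$ disjoint blocks of $\lfloor N/K\rfloor$ coordinates. Consider vectors with one entry $K^{-1/2}$ in each block and zeros elsewhere. Greedy packing gives a family $\mathcal C$ of at least $(N/M)^{K/2}$ such vectors, at pairwise distance at least $1$.

Choose $u$ uniformly from $\mathcal C$. Independently, choose $w\sim\mathcal N(0,\alpha^2I/N)$ with $\alpha=1/(20\sqrt H)$. Give $J_0$ sensors the signal $u+w$, and give the others zero. With probability at least $3/4$, we have $\|w\|^2\le4\alpha^2$. In that case (1) gives $\mathrm{OPT}(\lfloor M/2\rfloor)\le8J_0\alpha^2$.

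If the decoder also succeeds, more than half of the $J_0$ estimates lie within $\sqrt{32H}\,\alpha+2\alpha<1/2$ of $u$. A majority vote therefore recovers $u$ with probability at least $1/4$.

Orthonormalize the at most $J_0M$ informative measurement rows. Each resulting measurement has mean signal power $1/N$ and independent Gaussian noise of variance $\alpha^2/N$. Fano's inequality and the Gaussian capacity bound give
$$\frac K8\log\frac NM-\log2\le\frac{J_0M}{2}\log(1+400H).$$
Since $K\ge16$ and $N\ge2M$, the left side is at least $(K/16)\log(N/M)$. The theorem follows. ∎
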